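\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{tcolorbox}

\def\NP{\textsf{NP}}
\def\cost{\textsf{cost}}
\def\OPT{\textsf{OPT}}
\def\I{\mathcal{I}}
\def\problem{\textsc{Network-EnvyMin-Seq}}
\def\greedy{\textsc{Identical-Lowest-First}}
\DeclareMathOperator{\oct}{oct}
\tcbset{size=small,top=1mm,bottom=1mm,middle=1mm}

\begin{document}
\title{Cumulative Envy on Social Networks: Odd Cycles Determine the Optimal Rate under Identical Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cumulative Envy on Social Networks}
\institute{}
\maketitle

\begin{abstract}
When goods are handed out one at a time to $n$ agents with identical additive valuations, the maximum envy, summed over all rounds, is at least $1-1/n$ times the total value of the goods (Goldberg, Robinson, and Teh). We ask what replaces this constant when agents compare themselves only with their neighbors in a connected undirected network $H$. We prove that the least possible long-run cumulative envy per unit of value, over all sets of goods and all orders, is exactly
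\[
    \frac12+\frac{\oct(H)}{2n},
\]
where $\oct(H)$ is the minimum number of agents whose removal makes $H$ bipartite. When the order may be chosen, a known greedy rule that ignores the network is a $2$-approximation. Our formula implies that, under the Unique Games Conjecture, every smaller constant factor is NP-hard to achieve, even when all values are $1$ or $2$. On the complete network, we show that the ratio of this rule is exactly $(2n-1)/(2n-2)$, which closes a gap in earlier work. Finally, suitably ordered goods with independent uniform values in $[0,1]$ attain the optimal rate whenever $\oct(H)\le n/5$, and the fraction $1/5$ cannot be increased.
\end{abstract}

\section{Introduction}
Envy is the most common measure of unfairness in the division of indivisible goods. It usually cannot be eliminated, so one may instead try to make it small~\cite{lipton}. When goods are handed out over a long period, its duration matters as well: an agent who is behind for years is poorly served by an allocation that is balanced on the last day. Work on \emph{temporal fair division} therefore examines every stage of the process~\cite{cookson,elkind}.

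Goldberg, Robinson, and Teh~\cite{grt} recently proposed to evaluate such a process by its \emph{cumulative maximum envy}. One good is allocated in each round, and the largest envy after each round is added to the cost. Their approximation results for identical valuations rest on one inequality: in any order and under any allocation, a set $G$ of goods costs at least $(1-1/n)\,v(G)$. If the order may be chosen, their greedy rule matches this bound up to the value of one good. So in the long run, every unit of value that is handed out produces $1-1/n$ units of envy.

This conclusion assumes that everyone is compared with everyone. Often, however, a district compares its public investment with that of adjacent districts, and an employee compares her assignments with those of close colleagues. The standard model for this is a \emph{social network}, with envy measured only along edges~\cite{abebe,bei,bredereck}. We ask the following question.
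\begin{quote}
\emph{How much cumulative envy per unit of value is unavoidable on a given network?}
\end{quote}
One might expect the network to be irrelevant. Under identical valuations, all connected networks have the same envy-free allocations. If all goods have equal value, they also have the same minimum cumulative envy. We show that the network nevertheless matters, and that the answer depends on a single parameter: the fraction of agents needed to meet every odd cycle.

\subsection{Our Contributions}
Throughout, valuations are identical and additive, the network $H$ is connected and undirected, and the algorithm chooses the order of the goods. Lower bounds on the cost therefore hold for every fixed order as well.

In Section~\ref{sec:rate}, we prove that the least possible long-run cost per unit of value is
\[
    \rho(H):=\frac12+\frac{\oct(H)}{2n},
\]
where $\oct(H)$ is the odd cycle transversal number of $H$. Since $\oct(K_n)=n-2$, this recovers the constant $1-1/n$ of~\cite{grt}. It gives $1/2$ for bipartite networks and $1/2+1/(2n)$ for odd cycles. For the lower bound, we extract two disjoint independent sets from the way the agents pass each value threshold. The matching process uses only goods of values $1$ and $2$.

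In Section~\ref{sec:approx}, we determine how well the optimal cost can be approximated. The greedy rule of~\cite{grt} is a $2$-approximation on every network, although it never looks at the network. Under the Unique Games Conjecture, every smaller constant factor is \NP-hard to achieve, even for values in $\{1,2\}$ and networks of diameter at most two. We also use the threshold argument to settle the ratio of the greedy rule in the original model, where $H=K_n$. For $n\ge3$, this ratio was known to lie between $\frac{2n-1}{2n-2}$ and $\frac{n}{n-1}$~\cite{grt}. We prove that it equals $\frac{2n-1}{2n-2}$.

In Section~\ref{sec:random}, we show that the rate $\rho(H)$ is also attained by random goods, when $H$ is fixed and the number of goods grows. On bipartite networks, independent values from any bounded atomless distribution attain it. Uniform values in $[0,1]$ attain it whenever $\oct(H)\le n/5$. For every rational number in $(1/5,1)$, there is a network with that ratio $\oct(H)/n$ on which uniform values do not attain it.

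\subsection{Related Work}
\noindent\textbf{Temporal Fair Division.}
The closest work is that of Goldberg et al.~\cite{grt}. The objective, the option of choosing the order, and the greedy rule are theirs; the rule is envy-cycle elimination~\cite{lipton} applied to sorted goods. The two-agent case of our Lemma~\ref{lem:lower} appears in their hardness proof for the sequencing problem. Cookson et al.~\cite{cookson} and Elkind et al.~\cite{elkind} impose a fairness constraint on every prefix of the process. Limited reordering of goods is studied by Choi and Li~\cite{choi} and Amanatidis et al.~\cite{amanatidis}.

\medskip\noindent\textbf{Fair Division on Networks.}
Envy between neighbors has been studied for divisible~\cite{abebe,bei} and indivisible~\cite{bredereck} resources. In graphical house allocation~\cite{hosseini,inamdar}, each agent receives one good, and envy is summed over the edges. Under identical valuations, that objective can be written as an integral of cut sizes over value thresholds. We use the same standard device of integrating over thresholds. These works evaluate a single allocation, and we know of no earlier study of cumulative maximum envy on a network.

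\medskip\noindent\textbf{Taking Turns on a Graph.}
In scheduling by edge reversal~\cite{barbosa}, adjacent vertices act alternately and nonadjacent vertices may act together. The best rate of progress is then governed by the circular chromatic number~\cite{yeh}. On bipartite networks, our process is the familiar alternation between the two sides. In general the problems differ: in ours, one agent is served per round, and neighbors may advance by different amounts and at different frequencies.

\section{Preliminaries}\label{sec:prelims}
Write $[z]:=\{1,\dots,z\}$ and $u^+:=\max\{u,0\}$. An instance is a triple $\I=(H,G,v)$. The \emph{network} $H$ is a connected simple undirected graph on the set $N=[n]$ of agents, where $n\ge2$. The set $G$ contains $m$ goods, and $v$ is a nonnegative additive valuation shared by all agents. Let $V_{\max}:=\max_{g\in G}v(g)$.

A \emph{process} consists of an order $\pi=(g_1,\dots,g_m)$ of the goods and an allocation sequence $S=(s_1,\dots,s_m)\in N^m$. In round $t$, agent $s_t$ receives $g_t$, whose value we denote by $w_t$. The \emph{level} $x_i^t$ of agent $i$ is the value of her bundle after round $t$, with $x_i^0=0$. We define
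\[
    c_t:=\max_{\{i,j\}\in E(H)}|x_i^t-x_j^t|
    \qquad\text{and}\qquad
    \cost(S,\pi):=\sum_{t=1}^m c_t .
\]
In particular, $c_0=0$. Let $\OPT(\I)$ be the minimum cost of a process. For $H=K_n$, this is the sequencing problem of~\cite{grt} with identical valuations.

The \emph{envy rate} of $H$ is the least cost per unit of value when each single good is a negligible part of the total:
\[
    \lim_{\eta\downarrow0}\ \inf\left\{\frac{\OPT(H,G,v)}{v(G)} \;:\; 0<V_{\max}\le\eta\, v(G)\right\}.
\]

A set $X\subseteq N$ is an \emph{odd cycle transversal} if $N\setminus X$ is the union of two disjoint, possibly empty, independent sets. The minimum size of such a set is $\oct(H)\le n-2$. Recall that $\rho(H)=(n+\oct(H))/(2n)$.

\begin{example}
Consider three agents on a path, one good of value $1$, and $3q$ goods of value $2$. Give the small good to the middle agent. Then repeatedly serve the left, right, and middle agents, in that order. The levels are
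\[
    (0,1,0),\ (2,1,0),\ (2,1,2),\ (2,3,2),\ (4,3,2),\ \dots
\]
Every round costs $1$, so the total is $3q+1$. On the triangle, the same goods cost at least $\frac23v(G)>4q$~\cite{grt}. The small good is essential. Without it, $c_t\ge2$ whenever $3\nmid t$, so the cost is at least $4q$ on the path too.
\end{example}

\section{The Envy Rate of a Network}\label{sec:rate}
Our main result is as follows.

\begin{theorem}\label{thm:rate}
Let $H$ be a connected network with $n\ge2$ agents and diameter $D$.
\begin{enumerate}
    \item[(i)] Every instance $\I$ on $H$ satisfies
    \[
        \OPT(\I)\ \ge\ \rho(H)\,v(G)-\tfrac12\oct(H)\,D\,V_{\max}.
    \]
    \item[(ii)] There are instances $\I$ on $H$ with values in $\{1,2\}$ and arbitrarily large $v(G)$ such that $\OPT(\I)\le\rho(H)\,v(G)+n/2$.
\end{enumerate}
Consequently, the envy rate of $H$ is $\rho(H)=\frac12+\frac{\oct(H)}{2n}$.
\end{theorem}

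We start with an inequality that has no error term. Fix a process, and let $\ell_t:=x_{s_t}^{t-1}$ be the level of the recipient just before round $t$. We say that she \emph{crosses} every threshold in the interval $J_t:=[\ell_t,\ell_t+w_t)$ in that round. An agent crosses each $y\ge0$ at most once, and she has done so by round $t$ exactly when her level after that round exceeds $y$. Let $N_y$ be the number of agents who eventually cross $y$.

\begin{lemma}\label{lem:lower}
For any process, let $W$ be the sum of the $\oct(H)$ smallest final levels. Then
\[
    \cost(S,\pi)\ \ge\ \frac{v(G)+W+c_m}{2}.
\]
\end{lemma}
\begin{proof}
Let $j$ be a neighbor of $s_t$. Her level does not change in round $t$. Comparing her with $s_t$ after and before the round gives
\begin{equation}\label{eq:window}
    \ell_t+w_t-c_t\ \le\ x_j^t\ \le\ \ell_t+c_{t-1}.
\end{equation}
Define the \emph{lower part} and the \emph{upper part} of $J_t$ by
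\[
    J_t^-:=[\ell_t,\ \ell_t+w_t-c_t)
    \qquad\text{and}\qquad
    J_t^+:=[\ell_t+c_{t-1},\ \ell_t+w_t).
\]
Either may be empty. Since $s_t$ has a neighbor, \eqref{eq:window} shows that they are disjoint. For $y\ge0$, let
\[
    P_y:=\{s_t: y\in J_t^-\}
    \qquad\text{and}\qquad
    Q_y:=\{s_t: y\in J_t^+\}.
\]
These two sets of agents are disjoint, because nobody crosses $y$ twice.

If $y\in J_t^-$, then by \eqref{eq:window} every neighbor of $s_t$ is already above $y$. Thus each member of $P_y$ crosses $y$ later than all her neighbors, and $P_y$ is independent. If $y\in J_t^+$, then by \eqref{eq:window} no neighbor of $s_t$ has crossed $y$ by round $t$. Thus $Q_y$ is independent as well. It follows that
\begin{equation}\label{eq:PQ}
    |P_y|+|Q_y|\ \le\ \min\{n-\oct(H),\,N_y\}.
\end{equation}

We integrate \eqref{eq:PQ} over $y\ge0$. The right-hand side gives the sum of the $n-\oct(H)$ largest final levels, which is $v(G)-W$. The left-hand side gives the total length of all lower and upper parts:
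\begin{align}
    \int_0^\infty(|P_y|+|Q_y|)\,dy
    &=\sum_{t=1}^m\big((w_t-c_t)^++(w_t-c_{t-1})^+\big)\nonumber\\
    &=2v(G)-2\,\cost(S,\pi)+c_m+R, \label{eq:identity}
\end{align}
where $R:=\sum_{t=1}^m\big((c_t-w_t)^++(c_{t-1}-w_t)^+\big)\ge0$. Rearranging proves the lemma. \qed
\end{proof}

The proof suggests how to match the bound. The agents of two independent sets $A$ and $B$ should take turns jumping from $h$ below their neighbors to $h$ above them. The remaining agents should keep pace using goods of half that size. Algorithm~\ref{alg:period} describes one period of this process.

\begin{algorithm}[h]
\caption{One period at scale $h$}\label{alg:period}
\begin{flushleft}
{\bf Input}: A partition $(A,B,X)$ of $N$ with $A$ and $B$ independent. Agents in $A$ have level $\ell-h$, and all others have level $\ell$.\\
{\bf Output}: A sequence of $n+|X|$ rounds that raises every level by $2h$.
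\end{flushleft}
\begin{algorithmic}[1]
\STATE Give a good of value $2h$ to each agent in $A$, one at a time
\STATE Give a good of value $h$ to each agent in $X$, one at a time
\STATE Give a good of value $2h$ to each agent in $B$, one at a time
\STATE Give a good of value $h$ to each agent in $X$, one at a time
\end{algorithmic}
\end{algorithm}

For integers $q\ge1$ and $0\le k\le n$, let $G_{q,k}$ consist of $q(n-k)$ goods of value $2$ and $2qk+n$ goods of value $1$. Then $v(G_{q,k})=(2q+1)n$.

\begin{lemma}\label{lem:upper}
Every round of Algorithm~\ref{alg:period} costs at most $h$. If $\oct(H)\le k\le n$, then
\[
    \OPT(H,G_{q,k},v)\ \le\ \frac{n+k}{2n}\,v(G_{q,k})+\frac n2 .
\]
\end{lemma}
\begin{proof}
During Step~1, agents outside $A$ have level $\ell$, and agents in the independent set $A$ have level $\ell\pm h$. During Step~2, all levels lie in $\{\ell,\ell+h\}$. During Step~3, agents outside $B$ have level $\ell+h$, and agents in the independent set $B$ have level $\ell$ or $\ell+2h$. During Step~4, all levels lie in $\{\ell+h,\ell+2h\}$. In each case, neighbors differ by at most $h$.

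Now choose an odd cycle transversal $X$ of size exactly $k$, with corresponding independent sets $A$ and $B$. Give a good of value $1$ to each agent outside $A$, run $q$ periods at scale $1$, and finish by giving a good of value $1$ to each agent in $A$. This uses exactly the goods in $G_{q,k}$. Each of the $q(n+k)+n$ rounds costs at most $1$, and $q(n+k)+n\le\frac12(n+k)(2q+1)+\frac n2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rate}]
Let $k:=\oct(H)$. Part~(ii) follows from Lemma~\ref{lem:upper}.

For part~(i), fix a process, and let $\tau\ge0$ be the last time at which $c_\tau\le V_{\max}$. Put $V':=\sum_{t\le\tau}w_t$. At time $\tau$, any two levels differ by at most $DV_{\max}$, so every level is at least $V'/n-DV_{\max}$. Applying Lemma~\ref{lem:lower} to the first $\tau$ rounds gives
\[
    \sum_{t\le\tau}c_t\ \ge\ \frac{V'+k(V'/n-DV_{\max})}{2}\ =\ \rho(H)V'-\tfrac12kDV_{\max}.
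\]
Every later round has $c_t>V_{\max}\ge\rho(H)w_t$. Adding these inequalities proves~(i). \qed
\end{proof}

The error term in part~(i) has the right order for networks of bounded diameter. To see this, attach $r$ leaves to one vertex of $K_r$, so that $n=2r$, $D=2$, and $\oct(H)=r-2$. Give that vertex a good of value $1$, and then give each leaf a good of value $2$. The cost is $r+1$, whereas $\rho(H)v(G)=3r/2-O(1)$.

Not every set of goods attains the envy rate. If all goods have value $1$, then $c_t\ge1$ whenever $n\nmid t$. Round robin is then optimal on every connected network, with cost $m-\lfloor m/n\rfloor$. We return to the role of the values in Section~\ref{sec:random}.

\section{Approximation and Intractability Results}\label{sec:approx}
We next consider the computational problem.
\begin{tcolorbox}[title=\problem]
Given an instance $\I=(H,G,v)$ with integer values, find an order $\pi$ and an allocation sequence $S$ that minimize $\cost(S,\pi)$.
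\end{tcolorbox}

The algorithm \greedy{}~\cite{grt} sorts the goods by nondecreasing value and gives each one to an agent of minimum level. Let $\Lambda$ be the total value of the $n$-th, $2n$-th, $3n$-th, \dots\ most valuable goods, with $\Lambda=0$ if $m<n$. The following lemma is a form of an identity from~\cite{grt}; we include its short proof.

\begin{lemma}\label{lem:greedy}
On $K_n$, the cost of \greedy{} is $v(G)-\Lambda$.
\end{lemma}
\begin{proof}
We have $w_1\le\dots\le w_m$. Set $z_t:=0$ for $t\le0$ and $z_t:=z_{t-n}+w_t$ for $t\in[m]$. The sequence $(z_t)$ is nondecreasing, so by induction the levels after round $t$ are $z_{t-n+1},\dots,z_t$. Hence $c_t=w_t-(z_{t-n+1}-z_{t-n})$. The sum over $t$ is $v(G)-z_{m-n+1}=v(G)-\Lambda$. \qed
\end{proof}

Our hardness result assumes the Unique Games Conjecture~\cite{khot}. A proof of this conjecture was announced in 2026~\cite{openai}. Since that proof is a preprint, we keep the conjecture as an explicit hypothesis.

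\begin{theorem}\label{thm:two}
\greedy{} is a $2$-approximation for \problem{}. Assuming the Unique Games Conjecture, it is \NP-hard to approximate this problem within any constant factor less than $2$, even when all values lie in $\{1,2\}$ and $H$ has diameter at most two.
\end{theorem}
\begin{proof}
A process costs no more on $H$ than on $K_n$, so the algorithm pays at most $v(G)$ by Lemma~\ref{lem:greedy}. Lemma~\ref{lem:lower} gives $\OPT(\I)\ge v(G)/2$.

For hardness, we use the following theorem of Bansal and Khot~\cite{bansal}. Assuming the Unique Games Conjecture, for every sufficiently small constant $\varepsilon>0$, it is \NP-hard to distinguish between these two cases for a graph $F$:
\begin{itemize}
    \item \emph{Yes:} $F$ has two disjoint independent sets, each containing at least a $\frac12-\varepsilon$ fraction of the vertices.
    \item \emph{No:} every independent set of $F$ contains at most an $\varepsilon$ fraction of the vertices.
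\end{itemize}
Form $H$ by adding one vertex adjacent to all of $F$, and let $n$ be the number of vertices of $H$. Then $H$ has diameter at most two. We may assume that $\varepsilon<1/3$ and $n\ge2/\varepsilon$. Let $k:=\lfloor3\varepsilon n\rfloor$ and $G:=G_{n,k}$. The instance has $O(n^2)$ goods, and $v(G)\ge2n^2$.

In the yes-case, $\oct(H)\le2\varepsilon n+1\le k$. By Lemma~\ref{lem:upper},
\[
    \OPT(\I)\le\left(\tfrac12+\tfrac32\varepsilon\right)v(G)+\tfrac n2\le\left(\tfrac12+2\varepsilon\right)v(G).
\]
In the no-case, every independent set of $H$ has size at most $\varepsilon n$. Hence $\oct(H)\ge(1-2\varepsilon)n$ and $\rho(H)\ge1-\varepsilon$. By Theorem~\ref{thm:rate}(i),
\[
    \OPT(\I)\ge(1-\varepsilon)\,v(G)-2n\ge(1-2\varepsilon)\,v(G).
\]
The ratio between these bounds tends to $2$ as $\varepsilon\to0$. \qed
\end{proof}

On the complete network, counting threshold crossings gives the exact ratio of the greedy rule. The lower bound and the case $n=2$ of the next theorem are due to Goldberg et al.~\cite{grt}. The upper bound for $n\ge3$ improves their guarantee of $n/(n-1)$. The proof is in Appendix~\ref{app:complete}.

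\begin{theorem}\label{thm:complete}
For every $n\ge2$, the worst-case approximation ratio of \greedy{} on $K_n$ is exactly $\frac{2n-1}{2n-2}$.
\end{theorem}

\section{Randomly Drawn Values}\label{sec:random}
The goods in Lemma~\ref{lem:upper} were designed to suit the network. We now ask whether random goods can do equally well. Fix a network and an infinite sequence of independent, identically distributed values. Let $\I_m$ be the instance whose set $G_m$ of goods has the first $m$ of these values. The algorithm still sees all $m$ values and chooses the order.

Algorithm~\ref{alg:period} works at every scale, and it uses $n-|X|$ large goods for every $2|X|$ small ones. It suffices for the distribution to supply goods in this proportion, scale by scale.

\begin{theorem}\label{thm:random}
Fix a connected network $H$, and let $k:=\oct(H)$ and $p:=\frac{n-k}{n+k}$. Let $Z$ be an atomless random variable in $[0,1]$. Let $\sigma$ be independent of $Z$, equal to $2$ with probability $p$ and to $1$ otherwise. If the values are distributed as $\sigma Z$, then $\OPT(\I_m)/v(G_m)\to\rho(H)$ almost surely.
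\end{theorem}

The proof, in Appendix~\ref{app:random}, runs Algorithm~\ref{alg:period} with goods of approximately the right values and chooses them so that the errors do not accumulate. For bipartite networks we have $p=1$, so rescaling gives the following.

\begin{corollary}
If $H$ is connected and bipartite, and the values have any bounded atomless distribution, then $\OPT(\I_m)/v(G_m)\to1/2$ almost surely.
\end{corollary}

For uniform values, we can say exactly how far from bipartite a network may be before the guarantee fails. For $a\ge2$ and $k\ge1$, let $H_{a,k}$ be the complete multipartite graph with two parts of size $a$ and $k$ parts of size one. It has $n=2a+k$ vertices, and $\oct(H_{a,k})=k$.

\begin{theorem}\label{thm:uniform}
Suppose that the values are uniform in $[0,1]$.
\begin{enumerate}
    \item[(i)] If $H$ is connected and $\oct(H)\le n/5$, then $\OPT(\I_m)/v(G_m)\to\rho(H)$ almost surely.
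    \item[(ii)] If $H=H_{a,k}$ and $k>n/5$, then $\liminf_{m\to\infty}\OPT(\I_m)/v(G_m)>\rho(H)$ almost surely.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. For part~(ii), we show that a process attaining the rate on $H_{a,k}$ must follow Algorithm~\ref{alg:period} closely in almost all rounds. It then needs $k$ goods with values in about $[\frac14,\frac12]$ for every $a$ goods with values in $[\frac12,1]$. There are enough of the former only if $2k\le a$, that is, if $k\le n/5$.

\section{Conclusion}
Under identical valuations, the least possible long-run cumulative envy per unit of value on a connected network is $1/2$, plus half the fraction of agents needed to meet all odd cycles. This formula explains the constant $1-1/n$ for complete networks. Under the Unique Games Conjecture, it also shows that efficient algorithms cannot improve on the worst-case factor of a rule that ignores the network, unless $\textsf{P}=\NP$.

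Two questions remain open. First, can the factor $2$ be improved on bipartite or planar networks? Second, what is the envy rate of a strongly connected directed network? Our lower bound compares each pair of neighbors in both directions, so it does not extend directly.

\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Omitted Proofs from Section~\ref{sec:approx}}
\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}
Fix an optimal process on $K_n$, and let $\Gamma:=v(G)-\OPT(\I)$. We show that $\Gamma\le v(G)/n$ and $\Gamma\le2\Lambda$.

Call a set of $n$ consecutive rounds a \emph{block}. Let $Y$ be the set of thresholds that all $n$ agents cross within a single block, and let $|Y|$ be its Lebesgue measure. For $y\ge0$, let $M_y$ be the number of rounds $t$ with $\min_ix_i^t\le y<\max_ix_i^t$. Since $v(G)=\int N_y\,dy$ and $\OPT(\I)=\int M_y\,dy$, we have
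\[
    \Gamma=\int_0^\infty(N_y-M_y)\,dy.
\]
If $N_y<n$, then every round in which $y$ is crossed is counted by $M_y$, so $N_y-M_y\le0$. If $N_y=n$ and the crossings occur in rounds $t_1<\dots<t_n$, then $M_y=t_n-t_1$. In this case $N_y-M_y$ equals $1$ for $y\in Y$ and is at most $0$ otherwise. Therefore
\begin{equation}\label{eq:Y}
    \Gamma\ \le\ |Y|\ \le\ \frac1n\int_0^\infty N_y\,dy\ =\ \frac{v(G)}n .
\end{equation}

If a set $T\subseteq[m]$ meets every block, then $Y\subseteq\bigcup_{t\in T}J_t$, and so $\Gamma\le\sum_{t\in T}w_t$. We construct such a set as follows. Start with $T=[m]$, examine the rounds in nonincreasing order of $w_t$, and delete a round whenever the remaining set still meets every block.

Suppose that round $t$ survives. When it was examined, some block $B_t$ met the current set only in $t$. All other rounds of $B_t$ had already been deleted. Thus $B_t$ contains no other survivor, and all its goods have value at least $w_t$. In particular, if $t<t'<t''$ are survivors, then $B_t$ and $B_{t''}$ lie on opposite sides of $t'$ and are disjoint.

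For $\theta\ge0$, let $m(\theta)$ be the number of goods of value greater than $\theta$, and let $r(\theta)$ be the number of survivors $t$ with $w_t>\theta$. Taking every other one of these survivors in time order gives $\lceil r(\theta)/2\rceil$ disjoint blocks, all of whose goods have value greater than $\theta$. Hence $r(\theta)\le2\lfloor m(\theta)/n\rfloor$, and
\[
    \Gamma\le\sum_{t\in T}w_t=\int_0^\infty r(\theta)\,d\theta
    \le2\int_0^\infty\left\lfloor\frac{m(\theta)}n\right\rfloor d\theta=2\Lambda.
\]

By \eqref{eq:Y}, $\OPT(\I)=v(G)-\Gamma\ge(n-1)\Gamma$. By Lemma~\ref{lem:greedy}, the algorithm therefore pays
\[
    v(G)-\Lambda\ \le\ v(G)-\frac\Gamma2\ =\ \OPT(\I)+\frac\Gamma2\ \le\ \frac{2n-1}{2n-2}\,\OPT(\I).
\]

The matching instance, from~\cite{grt}, has two goods of value $1$ and $n-1$ goods of value $2$. Here $v(G)=2n$ and $\Lambda=1$, so the algorithm pays $2n-1$. Giving the small goods to one agent in the first and last rounds, and one large good to each other agent, costs $2n-2$. \qed

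\section{Omitted Proofs from Section~\ref{sec:random}}
\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}
We may assume that each good is generated together with its pair $(\sigma,Z)$. By the strong law of large numbers, almost surely
\begin{equation}\label{eq:mean}
    v(G_m)/m\ \to\ (1+p)\,\mathbb{E}[Z]=\mathbb{E}[Z]/\rho(H)>0 .
\end{equation}
The lower bound now follows from Theorem~\ref{thm:rate}(i). For the upper bound, fix $\varepsilon\in(0,1/4)$. We show that, almost surely,
\begin{equation}\label{eq:goal}
    \OPT(\I_m)\le m\,(\mathbb{E}[Z]+6\varepsilon)+O(1).
\end{equation}
Together with \eqref{eq:mean}, this proves the theorem as $\varepsilon\to0$ along a sequence.

\paragraph{Pools of similar goods.}
Partition $[0,1]$ into finitely many intervals, called \emph{cells}, of length at most $\varepsilon$. For a cell $C$, let $\mu_C:=\Pr[Z\in C]$ and $h_C:=\mathbb{E}[Z\mid Z\in C]$. For $j\in\{1,2\}$, the \emph{pool} $(C,j)$ consists of the goods with $Z\in C$ and $\sigma=j$. We ignore cells and pools of probability zero. The \emph{deviation} of a good $g$ in pool $(C,j)$ is $d(g):=v(g)-jh_C\in[-2\varepsilon,2\varepsilon]$. Conditional on the pool, the deviation is atomless and has mean zero.

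Choose $\xi>0$ so that, in every pool, the conditional probability of $|d|<8\xi$ is less than $\varepsilon/4$.

\medskip\noindent\textbf{Claim.}
Almost surely, the following holds for all large $m$. Suppose that we remove, from a pool of probability $\mu$, a set of goods whose total deviation lies in $[-6n,6n]$, and that at least $\varepsilon\mu m/2$ goods remain. Then some remaining good has $d\ge\xi$, and some remaining good has $d\le-\xi$.

\smallskip\noindent\emph{Proof of claim.}
By the strong law, the whole pool has total deviation $o(m)$, and eventually at most $\varepsilon\mu m/4$ of its goods have $|d|<8\xi$. Among the remaining goods, the average of $d$ is therefore $o(1)$, uniformly over the choice of the removed set, and the average of $|d|$ is at least $4\xi$. So the averages of $d^+$ and $(-d)^+$ are both at least $2\xi-o(1)$. \hfill$\square$

\paragraph{The process.}
Fix a partition $(A,B,X)$ with $A$ and $B$ independent and $|X|=k$. We handle the cells one at a time. We maintain that any two levels differ by at most $2$ when we start a cell.

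For cell $C$, we simulate $q_C:=\lfloor(1-\varepsilon)\mu_Cm/(n+k)\rfloor$ periods of Algorithm~\ref{alg:period} at scale $h_C$. Let $\ell$ be the current minimum level. In the simulation, agents in $A$ start at $\ell-h_C$, and the others start at $\ell$. The \emph{error} $e_i$ of agent $i$ is her actual level minus her simulated level. Initially, $|e_i|\le3$.

When the simulation gives agent $i$ the value $jh_C$, we give her an unused good from pool $(C,j)$. We choose one with $d\ge\xi$ if $e_i\le0$, and one with $d\le-\xi$ otherwise. Her new error $e_i'$ satisfies
\begin{equation}\label{eq:error}
    |e_i'|\le\max\{|e_i|-\xi,\ 2\varepsilon\}.
\end{equation}

We check by induction that the required good is always available. By \eqref{eq:error}, all errors so far lie in $[-3,3]$. Each agent uses only one pool of this cell, so the goods removed from a pool have total deviation in $[-6n,6n]$. Moreover, the simulation requests at most $(1-\varepsilon)p\mu_Cm$ goods from pool $(C,2)$ and at most $(1-\varepsilon)(1-p)\mu_Cm$ goods from pool $(C,1)$. A pool of probability $\mu$ has $(\mu+o(1))m$ goods, so the claim applies for large $m$.

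\paragraph{The cost.}
Every agent is served in every period. By \eqref{eq:error}, all errors are at most $2\varepsilon$ in absolute value after $\lceil3/\xi\rceil$ periods. By Lemma~\ref{lem:upper}, each round costs at most $7$ before that time and at most $h_C+4\varepsilon$ afterwards. The cell thus costs at most $\mu_Cm(h_C+4\varepsilon)+O(1)$. When it ends, any two levels differ by at most $h_C+4\varepsilon\le2$, as required.

After the last cell, at most $\varepsilon m+O(1)$ goods remain. We give each of them to an agent of minimum level. Since all values are at most $2$, the levels continue to differ by at most $2$. These rounds cost at most $2\varepsilon m+O(1)$. As $\sum_C\mu_Ch_C=\mathbb{E}[Z]$, we obtain \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}
\noindent\textbf{Part (i).}
Let $k$ and $p$ be as in Theorem~\ref{thm:random}, and put
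\[
    \theta:=\frac{2(1-p)}{p}=\frac{4k}{n-k}\le1 .
\]
Define $\lambda_{-1}:=0$ and $\lambda_r:=1-\theta\lambda_{r-1}$ for $r\ge0$. Then every $\lambda_r$ lies in $[0,1]$. Let $I_r:=(2^{-r-1},2^{-r}]$. Let $f$ equal $2\lambda_r/p$ on $I_{r+1}$ for each $r\ge0$, and $0$ elsewhere. For $r\ge0$ and $x\in I_r$,
\[
    \frac p2f(x/2)+(1-p)f(x)=\lambda_r+\theta\lambda_{r-1}=1 .
\]
Integrating over $(0,1]$ shows that $f$ is a probability density. If $Z$ has density $f$, then the left-hand side is the density of $\sigma Z$. Hence $\sigma Z$ is uniform in $[0,1]$, and Theorem~\ref{thm:random} applies.

\medskip\noindent\textbf{Part (ii).}
Let $A$ and $B$ be the two parts of size $a$, and let $X$ contain the other $k$ agents. An induced bipartite subgraph meets at most two parts. Since $a\ge2$, the set $A\cup B$ is the only set of $2a$ agents that induces a bipartite subgraph. We call a round an $A$-, $B$-, or $X$-round according to its recipient.

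Almost surely, the empirical distribution of the values converges to the uniform distribution. Fix an outcome for which it does. Suppose that, along some sequence $m\to\infty$, there are processes of cost at most $\rho(H)v(G_m)+o(m)$. We show that $2k\le a$, which contradicts $k>n/5$. Constants in $O(\cdot)$ depend only on $H$.

\paragraph{Step 1: The proof of Lemma~\ref{lem:lower} is nearly tight.}
We have $c_0=0$ and $|c_t-c_{t-1}|\le1$, so the cost is at least $c_t^2/2$ for every $t$. Thus any two levels differ by $O(\sqrt m)$ at all times. In particular, the largest final level is $U=v(G_m)/n+o(m)$.

By \eqref{eq:identity} and our assumption on the cost,
\[
    \int_0^U(|P_y|+|Q_y|)\,dy\ \ge\ 2aU+R-o(m).
\]
The integrand is an integer that is at most $2a$. Therefore $R=o(m)$, and the set $Y:=\{y\in[0,U):P_y\cup Q_y\ne A\cup B\}$ has measure $o(m)$.

Define the \emph{defect} of round $t$ by
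\[
    \delta_t:=
    \begin{cases}
        c_{t-1}+c_t-w_t & \text{if } s_t\in A\cup B,\\
        |w_t-c_{t-1}|+|w_t-c_t| & \text{if } s_t\in X.
    \end{cases}
\]
It is nonnegative by \eqref{eq:window}. Let $K_t:=J_t\setminus(J_t^-\cup J_t^+)$ in the first case and $K_t:=J_t^-\cup J_t^+$ in the second. In both cases $K_t\subseteq Y$, and its measure $|K_t|$ satisfies
\[
    \delta_t=|K_t|+(c_t-w_t)^++(c_{t-1}-w_t)^+ .
\]
Each threshold lies in at most $n$ of the intervals $J_t$. Hence
\begin{equation}\label{eq:defect}
    \sum_{t=1}^m\delta_t\le n|Y|+R=o(m).
\end{equation}

\paragraph{Step 2: The process splits into phases of a fixed shape.}
If we ignore the $X$-rounds, the other rounds form maximal \emph{runs} of $A$-rounds and of $B$-rounds. A \emph{phase} consists of all rounds after the end of one run, up to and including the end of the next run. The first phase starts in round $1$. We discard the first phase, the last phase, and any $X$-rounds after the last phase. During each of these three time intervals, some agent receives nothing. So the discarded goods have total value $O(\sqrt m)$.

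Consider a remaining phase. By symmetry, assume that its run consists of $A$-rounds. Let $t_1$ and $t_2$ be the first and last rounds of this run. Let $t_0$ be the last $B$-round before it and $t_3$ the first $B$-round after it. The phase consists of rounds $t_0+1,\dots,t_2$. Put $\Delta:=\sum_{t=t_0}^{t_3}\delta_t$. Each round contributes to at most three of these sums, so by \eqref{eq:defect} they add up to $o(m)$ over all phases. Write $u\lesssim u'$ for $u\le u'+O(\Delta)$, and $u\approx u'$ for $|u-u'|=O(\Delta)$.

In an $A$- or $B$-round $t$, inequality \eqref{eq:window} places all neighbors of the recipient in an interval of length $\delta_t$. The levels in $B$ do not change strictly between $t_0$ and $t_3$. Consequently, there are numbers $z_-$, $z$, and $z_+$ with the following properties.
\begin{itemize}
    \item At time $t_0$, all agents in $A\cup X$ have level $\approx z_-$.
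    \item At time $t_3$, and hence at time $t_2$, all agents in $A$ have level $\approx z_+$.
    \item In each $A$-round $t$ of the phase, all agents in $B\cup X$ have level $\approx z$, and the recipient moves from $\approx z-c_{t-1}$ to $\approx z+c_t$.
\end{itemize}
Put $h:=z-z_-$ and $h':=z_+-z$. Since levels never decrease, each $A$-round $t$ of the phase satisfies
\begin{equation}\label{eq:hh}
    c_{t-1}\lesssim h\qquad\text{and}\qquad c_t\lesssim h'.
\end{equation}

We now use $a\ge2$. After round $t_1$, another agent in $A$ still has level $\approx z_-$, so $h\lesssim c_{t_1}\lesssim h'$. Before round $t_2$, another agent in $A$ already has level $\approx z_+$, so $h'\lesssim c_{t_2-1}\lesssim h$. Thus $h\approx h'$.

It follows that the recipient in round $t_1$ moves from $\approx z-h$ to $\approx z+h$. Hence $c_{t_1-1}\approx h$, and $h\lesssim c_t$ for $t_1\le t\le t_2$. Together with \eqref{eq:hh}, this gives $c_{t-1}\approx c_t\approx h$ in every $A$-round of the phase. In an $X$-round we have $|c_t-c_{t-1}|\le\delta_t$, and these changes add up to at most $\Delta$. Therefore $c_t\approx h$ for all $t_0\le t\le t_2$.

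By the definition of the defects, every good given to $A$ in the phase has value $\approx2h$, and every good given to $X$ has value $\approx h$. On the other hand, over the whole phase, each agent in $A$ gains $\approx z_+-z_-\approx2h$, and each agent in $X$ gains $\approx z-z_-=h$.

\paragraph{Step 3: Counting goods.}
Fix a sufficiently small constant $\gamma>0$, and call a remaining phase \emph{regular} if $\Delta<\gamma h$. Each other remaining phase has total value $O(\Delta/\gamma)$. So the goods outside regular phases have total value $o(m)$. For every $\eta>0$, at most $(\eta+o(1))m$ goods have value below $\eta$. It follows that only $o(m)$ goods lie outside regular phases.

In a regular phase, the errors in Step~2 are $O(\gamma h)$. Hence each agent of $X$, and each agent on the side of the run, receives exactly one good. Also $h\le1$, since all values are at most $1$. So there is a $\zeta=O(\gamma)$ such that every regular phase consists of $a$ \emph{large} goods with values within $\zeta$ of $2h$ and $k$ \emph{small} goods with values within $\zeta$ of $h$. Since $2h\le1+\zeta$, small goods have value at most $\frac12+2\zeta$.

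There are $(\frac12-2\zeta-o(1))m$ goods of value greater than $\frac12+2\zeta$ in regular phases. All of them are large, so they occupy at least $(\frac12-2\zeta-o(1))m/a$ phases. Each such phase has $h>\frac14$, and therefore contains $k$ goods with values in $[\frac14-\zeta,\frac12+2\zeta]$. Only $(\frac14+3\zeta+o(1))m$ goods have values in this interval. Thus
\[
    \frac ka\left(\frac12-2\zeta\right)\ \le\ \frac14+3\zeta .
\]
Letting $\gamma\to0$ gives $2k\le a$, which is the required contradiction. \qed

\end{document}
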